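# When Is Label Privacy Free? Sharp Dimension Thresholds for Binary Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a curator can replace the labels of a binary response model by label differentially private (LabelDP) ones so that every subsequent analysis behaves as it would on the original data. The error of the best replacement is a Le Cam deficiency. For Gaussian covariates of growing dimension $d$, we determine it up to logarithmic factors in terms of $d$, the sample size $n$ and the privacy budget. The answer depends on the link. At a fixed budget, privacy is asymptotically free in logistic regression up to $d\approx n^{2/3}$. For every other regular link, including probit and Cauchy, it is free if and only if $d=o(\sqrt n)$. Beyond these thresholds the deficiency tends to one, although efficient private estimation remains possible until $d$ is nearly $n$. The $\sqrt n$ barrier is caused by the statistical curvature of the model. Our upper bounds hold under pure LabelDP, and our lower bounds under approximate LabelDP.

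## 1. Introduction

**Motivation.** Consider $n$ records, each with public covariates and a sensitive binary label that follows a logistic, probit or similar model. Zhang et al. (2025) asked which LabelDP mechanism is optimal for estimation and inference in such models. They found the randomized response (RR) mechanisms that maximize the trace of the Fisher information, derived confidence intervals, and left other optimality criteria open. By their formula for the information, the best $\varepsilon$-LabelDP RR mechanism retains at most a fraction $\tanh^2(\varepsilon/2)$ of it.

The definition of LabelDP also permits a curator to randomize all labels jointly, using the covariates. One can therefore hope for much more: released data with almost the same law as the original data, whatever the true coefficients. Such a release is asymptotically optimal for all bounded losses at once, and ordinary confidence intervals need no correction. We determine when it exists.

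**Literature review.** Three lines of work are closest to ours.

*Label differential privacy.* RR is due to Warner (1965), and its optimality properties were studied by Kairouz et al. (2016) and Holohan et al. (2017). Work on LabelDP mostly bounds the excess risk of prediction (Chaudhuri & Hsu, 2011; Ghazi et al., 2021; Zhao et al., 2025; Chua et al., 2026). Esfandiari et al. (2022) use the public covariates to resample labels within clusters. Efficient private estimation in fixed dimension goes back to Smith (2011). These results concern particular losses.

*Private synthetic data.* Barber & Janson (2022) resample data conditionally on a randomly perturbed estimator, and our mechanism builds on that idea. Awan & Cai (2020) construct private synthetic data that preserve an efficient estimator in fixed dimension. They also prove convergence of the whole joint law for a related conditional sampler. Zare Moayedi et al. (2026) determine, up to logarithms, how many inputs are needed to generate a given number of jointly accurate private Gaussian samples. We require the output to have exactly the size of the input, in models that may have no low-dimensional sufficient statistic.

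*Curvature and growing dimension.* Efron (1975) showed that curvature governs the second-order information lost by reducing the data to an efficient estimator. The ratios $d^2/n$ and $d^{3/2}/n$ also occur in non-private likelihood asymptotics (Portnoy, 1988). We know of no earlier result in which curvature changes the dimension at which privacy becomes costly.

**Our goals and contributions.** Let $\Delta$ be the smallest worst-case total variation distance between the laws of the released and original data. Put
$$\lambda_j=\min\Big\{1,\frac{d^j}{n\varepsilon^2}\Big\},\qquad r_1=\frac{d^{3/2}}{n\varepsilon^2},\qquad r_2=\frac d{\sqrt n}\,\lambda_2 .$$
For Gaussian covariates and $d\ge(\log n)^2$ we prove the following. The last two columns refer to fixed $\varepsilon$.

| Link | $\Delta$, up to logarithms | $\Delta\to0$ if | $\Delta\to1$ if |
|---|---|---|---|
| Logistic | $\min\{1,r_1\}$ | $d\le n^{2/3}/\mathrm{polylog}(n)$ | $d/n^{2/3}\to\infty$ |
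| Any other regular link | $\min\{1,r_1+r_2\}$ | $d/\sqrt n\to0$ | $d/\sqrt n\to\infty$ |

- We construct a pure LabelDP mechanism that attains these rates and leaves the covariates unchanged.
- We prove matching lower bounds for all $(\varepsilon,\delta)$-LabelDP mechanisms, even those that alter the covariates. At $d=n^{0.6}$, for example, private logistic data can be asymptotically indistinguishable from real data, whereas no probit mechanism achieves any nontrivial accuracy.
- We show that a privately computed estimator remains efficient far beyond both thresholds. First-order efficiency thus cannot detect them.

**Paper organization.** Section 2 defines the problem and Section 3 describes the mechanism. Section 4 states the results, and Section 5 discusses their limitations. The appendix contains the proofs.

## 2. Preliminaries

**LabelDP.** A dataset is $D=(X_i,Y_i)_{i\le n}$ with $X_i\in\mathbb R^{d+1}$ and $Y_i\in\{0,1\}$.

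**Definition 2.1** (Ghazi et al., 2021). A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-LabelDP if
$$\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$$
for every event $E$ and all $D,D'$ that differ in one label. When $\delta=0$ it is $\varepsilon$-LabelDP.

**Deficiency.** Let $P_\beta$ be the law of $D$, and $\mathcal AP_\beta$ the law of $\mathcal A(D)$.

**Definition 2.2.** The LabelDP deficiency is
$$\Delta=\inf_{\mathcal A}\ \sup_{\|\beta\|\le B}\mathrm{TV}(\mathcal AP_\beta,P_\beta),$$
where $\mathcal A$ ranges over $(\varepsilon,\delta)$-LabelDP mechanisms that output a dataset of size $n$.

Post-processing preserves privacy. Hence $\Delta$ is the least deficiency, in the sense of Le Cam (1986), of any private release relative to the original experiment. We call privacy *free* if $\Delta\to0$.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ depend only on the link, on $B$, and on an upper bound $\varepsilon_0$ for $\varepsilon$. Throughout, $n$ exceeds such a constant.

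## 3. Methodology

### 3.1. Binary response models and their curvature

The records are i.i.d., with $X_i=(1,Z_i)$ and
$$\mathbb P(Y_i=1\mid X_i)=G(\beta^\top X_i).$$
Let $\Lambda=\log\{G/(1-G)\}$. We call the link *logistic* if $\Lambda$ is affine, and *curved* otherwise.

Given a pilot estimate $\hat\beta$, put $t_i=\hat\beta^\top X_i$ and $e=\beta-\hat\beta$. The true log-odds $\theta_i=\Lambda(\beta^\top X_i)$ and the fitted log-odds $\hat\theta_i=\Lambda(t_i)$ satisfy
$$\theta_i-\hat\theta_i=\underbrace{\Lambda'(t_i)\,X_i^\top e}_{h_{1,i}}+\underbrace{\tfrac12\Lambda''(t_i)(X_i^\top e)^2}_{h_{2,i}}+h_{3,i}.\tag{1}$$

This expansion suggests the rates. The vector $h_j$ has norm about $\sqrt n\,(d/n)^{j/2}$. For $j=1,2$ it lies in a known space of dimension about $d^j$. Privately projecting the labels on that space adds noise whose variance, relative to the sampling variance, is about $d^j/(n\varepsilon^2)$. The rates $r_1,r_2$ are the corresponding products. Once $d\ge\sqrt n$, the term $h_2$ is no longer negligible, and its space has about as many dimensions as there are labels.

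### 3.2. The LabelDP mechanism

Let $\mu=\min(\varepsilon,1)/(6\sqrt{\log n})$. For vectors $a_i$ with $\|a_i\|\le\mu$, the *private sum* is $\sum_ia_iY_i+\xi$, where $\xi$ is the nearly Gaussian noise of Lemma 4.3 with $\eta=n^{-2}$. It is $\varepsilon/2$-LabelDP. Let $L$ be a sufficiently large fixed power of $\log n$.

For a set $I$ of indices, the operation $\mathrm{Refresh}(I)$ has three steps.

1. **Pilot.** Let $M_X=\max_{i\notin I}\|X_i\|$. Take the private sum over $i\notin I$ with $a_i=\mu X_i/M_X$, and multiply it by $M_X/(\mu|I^c|)$ to obtain $S$. Let $\hat\beta$ minimize $\Psi(\beta)-\beta^\top S$ over $\|\beta\|\le B$, where $\Psi(\beta)=\mathbb E\int_0^{\beta^\top X}G(t)\,dt$.

2. **Geometry.** Equip $\mathbb R^I$ with the norm $\|f\|_w^2=\sum_iw_if_i^2$, where $w_i=G(t_i)\{1-G(t_i)\}$. With $q$ ranging over polynomials, define
$$V_1=\{(\Lambda'(t_i)q(Z_i))_{i\in I}:\deg q\le1\},\qquad V_2=V_1+\{(\Lambda''(t_i)q(Z_i))_{i\in I}:\deg q\le2\}.$$
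Let $R_j=\sum_lf_lf_l^\top$ for a $w$-orthonormal basis $(f_l)$ of $V_j$, and put $\kappa_j=\mu^2/\{2\max_i(R_j)_{ii}\}$. If the link is logistic or $Ld^2>n\varepsilon^2$, set $\kappa_2=0$ instead. Let $K=\kappa_1R_1+\kappa_2R_2$ and $A=K^{1/2}$. The columns of $A$ have norm at most $\mu$.

3. **Resampling.** Take the private sum $T=AY_I+\xi$. Replace $Y_I$ by a draw from
$$\mathcal R_{\hat\theta}(y\mid T)\ \propto\ \exp\{\hat\theta^\top y-\tfrac12\|T-Ay\|^2\},\qquad y\in\{0,1\}^I.\tag{2}$$

The mechanism splits the indices into halves $I_1,I_2$ and applies $\mathrm{Refresh}(I_1)$ followed by $\mathrm{Refresh}(I_2)$. This use of two halves follows Nussbaum (1996). Each original label enters at most two private sums, so the mechanism is $\varepsilon$-LabelDP on every dataset.

## 4. Theoretical results

The following assumptions are in force throughout.

**Assumption 4.1** (Regular link). The function $\Lambda$ is real analytic on $\mathbb R$, $\Lambda'>0$, and $\Lambda',\Lambda'',\Lambda'''$ grow at most polynomially.

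**Assumption 4.2.** We have $Z_i\sim N(0,I_d)$, $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le n^{-1/2}$.

Assumption 4.1 covers the three links named by Zhang et al. (2025): logistic, probit and Cauchy. The last two are curved.

### 4.1. Upper bound for $\varepsilon$-LabelDP

The first lemma gives pure privacy with noise that is almost exactly Gaussian. Logarithmic comparisons between the errors of pure and approximate privacy appear in Nikolov et al. (2013). Here we need closeness in total variation.

**Lemma 4.3.** *Let $0<\eta<1$. For any collection of at most $n$ vectors $a_i\in\mathbb R^k$ with $\|a_i\|\le\mu$, there is a density $\nu$ with $\mathrm{TV}(\nu,N(0,I_k))\le\eta$ and*
$$|\log\nu(x+a_i)-\log\nu(x)|\le\mu\sqrt{2\log(1+n/\eta)}\qquad\text{for all }x,i.$$

The next lemma bounds the error of resampling at the wrong parameter. It holds for every fixed design and pilot. We write $w\circ f$ for the entrywise product.

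**Lemma 4.4.** *Let $Y_I$ have independent coordinates with log-odds $\theta$. Suppose that*
$$\theta-\hat\theta=K(w\circ f)+r,\qquad\|\theta-\hat\theta\|_\infty\le1,\qquad\|r\|_\infty\le1.$$
*Then the output of Step 3 is within $C(\|f\|_w+\|r\|_w)+n^{-2}$ of $Y_I$ in total variation.*

**Lemma 4.5.** *There is a power $L_0$ of $\log n$ with the following property. Fix $\hat\beta$ with $\|\hat\beta\|\le B$ and nonzero slope vector. If $j\in\{1,2\}$ and $n\ge L_0d^j$, then $\max_i(R_j)_{ii}\le L_0d^j/n$ with probability at least $1-n^{-2}$.*

**Theorem 4.6** (Upper bound). *For every $d\ge1$, the $\varepsilon$-LabelDP mechanism $\mathcal A$ of Section 3.2 satisfies*
$$\sup_{\|\beta\|\le B}\mathrm{TV}(\mathcal AP_\beta,P_\beta)\le CLr_1+C\,\mathbf 1\{G\text{ curved}\}\,\frac d{\sqrt n}\min\Big\{1,\frac{Ld^2}{n\varepsilon^2}\Big\}.\tag{3}$$

### 4.2. Lower bounds for $(\varepsilon,\delta)$-LabelDP

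We show that an accurate release must reproduce both the posterior mean and the posterior covariance under a suitable prior. For a curved link, the covariance reveals too much about individual labels.

Fix $\alpha\in[-B/2,B/2]$. If the link is curved, choose $\alpha$ with $\Lambda''(\alpha)\ne0$, which analyticity allows. For small $\tau>0$, consider
$$\beta=(\alpha,\sigma b),\qquad\sigma=\tau/\sqrt n,\qquad\gamma=\tau^2d/\sqrt n .$$
Write $G_1=G$ and $G_0=1-G$. Let $u_y,v_y$ be the first two derivatives of $\log G_y$ at $\alpha$, so that
$$u_1-u_0=\Lambda'(\alpha),\qquad v_1-v_0=\Lambda''(\alpha).$$
With $\bar v=\sum_yG_y(\alpha)v_y$, define
$$z=\sigma\sum_iu_{Y_i}Z_i,\qquad H=\sigma^2\sum_iv_{Y_i}Z_iZ_i^\top,\qquad\Sigma_0=(1-\tau^2\bar v)^{-1}I_d .$$
The matrix $H$ depends on the labels exactly when the link is curved. The constants in the next two lemmas do not depend on $\tau$.

**Lemma 4.7.** *There is $\tau_0\in(0,1)$ such that the following holds whenever $\tau\le\tau_0$, $(\log n)^2\le d\le n^{3/4}$ and $\tau^3d^{3/2}\le n$. There are a prior on $\{\|b\|\le2\sqrt d\}$ and statistics $m=m(D)$, $\Sigma=\Sigma(D)$ with these properties.*

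(i) *Replacing the posterior of $b$ by $N(m,\Sigma)$ changes the joint law of $(b,D)$ by at most $\eta_*=C\tau^3d^{3/2}/n+n^{-2}$ in total variation.*

(ii) *For every dataset, $\|m\|\le\sqrt d/4$ and $\frac45I\preceq\Sigma\preceq\frac43I$. Also, $\Gamma=\Sigma-\Sigma_0$ satisfies $\|\Gamma\|\le C\gamma/\sqrt d$ and $|\operatorname{tr}\Gamma|\le C\sqrt d$.*

(iii) *With probability at least $1-n^{-2}$, $\Sigma=(I-H)^{-1}$ and $m=\Sigma z$.*

**Lemma 4.8.** *In this setting, let $\tilde D$ be the output of an $(\varepsilon,\delta)$-LabelDP mechanism, and put $\tilde m=m(\tilde D)$ and $\tilde\Sigma=\Sigma(\tilde D)$. Fix $\rho\in(0,1)$.*

(i) *If the link is logistic or $d\le\sqrt n$, then $\mathbb P(\|m-\tilde m\|^2\le\rho^2\tau^2d\lambda_1)\le C\rho+o(1)$.*

(ii) *If the link is curved, then $\mathbb P(\|\Sigma-\tilde\Sigma\|_F^2\le\rho^2\gamma^2\lambda_2)\le C\rho+o(1)$.*

*The $o(1)$ terms, as $n\to\infty$, are uniform over mechanisms and admissible $d,\varepsilon,\delta,\tau$.*

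**Theorem 4.9** (Lower bound). *Let $d\ge(\log n)^2$. For every link, $\Delta\ge c\min\{1,r_1\}$. For every curved link, also*
$$\Delta\ge\frac{c\,\bar r_2}{1+\log(1/\bar r_2)},\qquad\bar r_2=\min\{1,r_2\}.$$

**Theorem 4.10** (Thresholds). *Fix $\varepsilon>0$ and let $n\to\infty$.*

(i) *For a logistic link, $\Delta\to0$ if $Ld^{3/2}/n\to0$, and $\Delta\to1$ if $d^{3/2}/n\to\infty$.*

(ii) *For a curved link, $\Delta\to0$ if and only if $d/\sqrt n\to0$. Moreover, $\Delta\to1$ if $d/\sqrt n\to\infty$.*

In particular, the logistic link is the only regular link for which label privacy can be free when $d\ge\sqrt n$.

### 4.3. Inference with privacy

The following is immediate from Theorem 4.6.

**Corollary 4.11.** *Apply any non-private procedure to the data released by $\mathcal A$. For every loss with values in $[0,1]$, its risk differs from its risk on the original data by at most the right side of (3), uniformly in $\beta$. The same bound applies to the coverage and the distribution of the length of any confidence interval, and to the level and power of any test.*

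For fixed $d$ and $\varepsilon$, this difference is $O(L/n)$. If only an efficient estimator is wanted, much larger dimensions are possible. Let $s_\beta(X,Y)=\Lambda'(\beta^\top X)\{Y-G(\beta^\top X)\}X$ be the score, and $\mathbb I(\beta)$ its covariance.

**Proposition 4.12.** *For every link, if $Ld=o(n\varepsilon^2)$, there is an $\varepsilon$-LabelDP estimator with*
$$\check\beta-\beta=\frac1n\sum_i\mathbb I(\beta)^{-1}s_\beta(X_i,Y_i)+o_P\big(\sqrt{d/n}\big)$$
*in Euclidean norm.*

## 5. Conclusion

The cost of label privacy in a binary response model has two parts. The first comes from protecting the score and is present for every link. The second comes from protecting the observed information, which depends on the labels only for curved links. Logit and probit models are often treated as interchangeable, but the second cost separates their thresholds polynomially.

Several questions remain. Our rates match only up to logarithms, and the lower bounds require $d\ge(\log n)^2$. The rates are proved for Gaussian covariates, and some condition on the design is needed: in a saturated one-way layout, all links describe the same family. Unlike RR, our mechanism needs a trusted curator. Finally, we have not bounded the time needed to sample from (2). An approximate sampler that sees only $(\hat\theta,A,T)$ retains pure privacy and adds its own total variation error to (3).

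# Appendix

**Proof of Lemma 4.3.** Put $q=1+\eta/n$ and $\varepsilon'=\mu\sqrt{2\log(1+n/\eta)}$. On $(-\varepsilon',\varepsilon')$ define $F$ by
$$e^{-F(t)}=q-(q-1)e^{t^2/(2\mu^2)} .$$
Then $F\ge0$, $F(0)=0$, $F\to\infty$ at both endpoints, and $F'(t)=t(qe^{F(t)}-1)/\mu^2$. Define a convex function $\chi\ge0$ by $\chi(0)=\chi'(0)=0$ and $\chi''=(qe^F-1)/\mu^2$. It satisfies
$$t\chi'(t)-\chi(t)=F(t),\qquad(1+\mu^2\chi'')e^{-F}=q.\tag{4}$$

On $\Omega=\{u:|a_i^\top u|<\varepsilon'\text{ for all }i\}$, let
$$\Theta(u)=\tfrac12\|u\|^2+\sum_i\chi(a_i^\top u).$$
This function is strongly convex. Its gradient diverges at $\partial\Omega$, because $u^\top\nabla\Theta(u)\ge\sum_iF(a_i^\top u)$. Hence $\nabla\Theta:\Omega\to\mathbb R^k$ is a bijection whose inverse is the gradient of the convex conjugate $\Theta^*$ (Rockafellar, 1970, Theorem 26.5).

Take $\nu\propto e^{-\Theta^*}$. Since $\nabla\Theta^*\in\Omega$, a shift by $a_i$ changes $\Theta^*$ by at most $\varepsilon'$. Substituting $x=\nabla\Theta(u)$ gives
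$$\int e^{-\Theta^*}=\int_\Omega e^{-\|u\|^2/2-\sum_iF(a_i^\top u)}\det\Big(I+\sum_i\chi''(a_i^\top u)a_ia_i^\top\Big)du .$$
By Sylvester's identity and Hadamard's inequality, the determinant is at most $\prod_i\{1+\mu^2\chi''(a_i^\top u)\}$. By (4), the integral is therefore at most $(2\pi)^{k/2}q^n$.

Finally, $\Theta\ge\|\cdot\|^2/2$ implies $\Theta^*\le\|\cdot\|^2/2$. Thus $\nu$ is pointwise at least $q^{-n}\ge1-\eta$ times the Gaussian density. $\square$

**Proof of Lemma 4.4.** At a cost of $n^{-2}$, replace $\xi$ by a standard Gaussian vector $g$. Put $v=w\circ f$ and $\theta'=\hat\theta+Kv=\theta-r$.

The logarithm of a Bernoulli variance is 1-Lipschitz in the log-odds. Hence the variances at all log-odds between $\theta_i$ and $\theta_i'$ are within constant factors of $w_i$. By Pinsker's inequality, the product laws at $\theta$ and $\theta'$ are within $C\|r\|_w$. We may thus assume that $Y=Y_I$ has log-odds $\theta'$. Write $p_i=\mathbb EY_i$.

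Expanding the square in (2) gives the exact identity
$$\mathcal R_{\hat\theta}(\cdot\mid T)=\mathcal R_{\theta'}(\cdot\mid T-Av).$$
Since $\mathcal R_{\theta'}(\cdot\mid T)$ is the conditional law of $Y$ given $T$, the remaining error is at most $\mathrm{TV}(T,T-Av)$.

For a measurable $\psi$ with $|\psi|\le1$, put $J_i=\mathbb E[\psi(T)\,a_i^\top g]$, where $a_i$ is column $i$ of $A$. This is the derivative of $\mathbb E\psi(T+ta_i)$ at $t=0$. We claim that
$$\sum_ip_i(1-p_i)J_i^2\le C.\tag{5}$$
Given (5), Cauchy–Schwarz yields $|\sum_iv_iJ_i|\le C\|f\|_w$. Applying this to translates of $\psi$ and integrating along the segment from $0$ to $-Av$ proves the lemma.

To prove (5), let $Y^{i,0}$ be $Y$ with coordinate $i$ set to zero, and define
$$D_i(g)=\mathbb E[\psi(AY^{i,0}+a_i+g)-\psi(AY^{i,0}+g)\mid g].$$
Bessel's inequality for the orthogonal variables $Y_i-p_i$ gives $\sum_ip_i(1-p_i)D_i(g)^2\le1$.

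Fix $i$ with $s=\|a_i\|>0$. Let $\phi$ be the standard normal density, and put
$$k(x)=x\phi(x),\qquad F(x)=\mathbb E[\psi(AY^{i,0}+g)\mid a_i^\top g=sx],\qquad D(x)=F(x+s)-F(x).$$
Jensen's inequality gives $\int D^2\phi\le\mathbb ED_i(g)^2$, and conditioning on $Y_i$ gives $J_i=s\int(F+p_iD)k$. Telescoping $F$ in steps of length $s$ back to $[0,s)$ yields
$$s\int Fk=\int_0^sF(x)\,s\sum_{l\in\mathbb Z}k(x+ls)\,dx+\int DQ.$$
Here $Q(x)=s\sum_{l\ge1}k(x+ls)$ for $x\ge0$, and $Q(x)=-s\sum_{l\le0}k(x+ls)$ for $x<0$.

The function $k$ is odd and is unimodal on $[0,\infty)$. Comparison with an integral therefore gives $|Q(x)|\le C(1+|x|)\phi(x)$. Poisson summation gives
$$\Big|s\sum_lk(x+ls)\Big|\le\sum_{l\ne0}\frac{2\pi|l|}se^{-2\pi^2l^2/s^2}\le Ce^{-1/\mu^2}\le\frac Cn .$$
Hence $J_i^2\le C\,\mathbb ED_i(g)^2+C/n^2$, and (5) follows. $\square$

**Proof of Lemma 4.5.** Let $\mathcal F$ be the span of $t^l\Lambda'(t)$ and $t^l\Lambda''(t)$ for $l\le2$. We first show that, for $f\in\mathcal F$, $|a|\le B$ and $0<s\le B$,
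$$f(a+su)^2\le C(1+|u|)^C\int_{-1}^1f(a+sx)^2\,dx\qquad(u\in\mathbb R).\tag{6}$$
Normalize $f$ in any fixed norm on $\mathcal F$. By analyticity and compactness, there is a fixed $k$ with $\sum_{l\le k}|f^{(l)}(a)|\ge c$ for all such $f$ and $a$.

For $s\le1$, let $P$ be the degree-$k$ Taylor polynomial of $u\mapsto f(a+su)$. The sum $N$ of its absolute coefficients is at least $cs^k$. Moreover,
$$|f(a+su)-P(u)|\le Cs^{k+1}(1+|u|)^C,$$
by Taylor's theorem if $|su|\le1$ and by polynomial growth otherwise. For $s$ below a small constant, the integral in (6) is thus at least $cN^2$, while the left side is at most $CN^2(1+|u|)^C$. For larger $s$, the integral is bounded below by compactness. This proves (6).

Now rotate the covariates so that $Z_i=(U_i,Z_i^\perp)$ and $t_i=a+sU_i$. Choose a basis of $\{u\mapsto f(a+su):f\in\mathcal F\}$ that is orthonormal for the measure $\phi(u)\mathbf 1\{|u|\le1\}du$. Multiply its elements by the orthonormal Hermite polynomials of degree at most $j$ in $Z^\perp$, and collect the products in a vector $\varphi(Z)$. The span of these functions, evaluated at the sample, contains $V_j$. By construction and (6),
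$$\mathbb E[\varphi\varphi^\top\mathbf 1\{|U|\le1\}]=I,\qquad\|\varphi\|^2\le C(1+|U|)^C(d+\|Z^\perp\|^2)^j .$$

Restricting further to $\|Z^\perp\|^2\le Cd\log n$ changes this expectation by $o(1)$ and bounds $\|\varphi\|^2$ by $R=C(d\log n)^j$. The matrix Chernoff bound (Tropp, 2012) then gives
$$\sum_{i\in I}\varphi(Z_i)\varphi(Z_i)^\top\mathbf 1\{|U_i|\le1\}\succeq cnI$$
except with probability $Cd^je^{-cn/R}\le n^{-3}$. Since $w_i\ge c$ when $|U_i|\le1$,
$$(R_j)_{ii}=\sup_{0\ne f\in V_j}\frac{f_i^2}{\|f\|_w^2}\le\frac{C\|\varphi(Z_i)\|^2}n .$$
Gaussian tail bounds give $\max_i\|\varphi(Z_i)\|^2\le d^j(\log n)^C$ except with probability $n^{-3}$. $\square$

**Proof of Theorem 4.6.** Take $L\ge L_0(\log n)^2$. We may assume $Lr_1\le1$. Each Refresh is a Markov kernel on datasets. By the triangle inequality and data processing, it suffices to show that one Refresh moves $P_\beta$ by at most the right side of (3). At a cost of $n^{-2}$, we take the pilot noise to be Gaussian.

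*The pilot.* We have $\nabla\Psi(\beta)=\mathbb E[XY]$ at the true $\beta$. On the parameter ball, $\nabla^2\Psi(\beta)=\mathbb E[G'(\beta^\top X)XX^\top]\succeq cI$. Hence $\|e\|\le C\|S-\mathbb E[XY]\|$.

In every fixed moment, the sampling error of $S$ is $O(\sqrt{d/n})$ and its noise is $O(d\sqrt{\log n}/(n\mu))$. Since $Ld\le n\varepsilon^2$,
$$\mathbb E\|e\|^k\le C_k(d/n)^{k/2}\qquad\text{for every }k.\tag{7}$$
By the first-order conditions, the slope vector of $\hat\beta$ vanishes only if the last $d$ coordinates of $S$ do. This has probability zero.

*The expansion.* The pilot is independent of the records in $I$. In (1),
$$|h_{j,i}|\le C(1+|t_i|+|X_i^\top e|)^C\,|X_i^\top e|^j\qquad(j=1,2,3).$$
Gaussian moments and (7) give
$$\mathbb E\|h_1\|\le C\sqrt d,\qquad\mathbb E\|h_2\|\le Cd/\sqrt n,\qquad\mathbb E\|h_3\|\le Cd^{3/2}/n.\tag{8}$$
For a logistic link, $h_2=h_3=0$.

Because $d/n\le Cn^{-1/3}$, high moments in (7) and Gaussian tails show that all $\|h_j\|_\infty\le1/3$, except with probability $Cn^{-2}$. By Lemma 4.5, with a similar exception, each nonzero $\kappa_j$ satisfies $1/\kappa_j\le CLd^j/(n\varepsilon^2)$.

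*Resampling.* Condition on all covariates, the labels outside $I$ and the pilot. Let $\Pi_j$ be the $w$-orthogonal projection onto $V_j$. Then $K(w\circ f)=\kappa_1\Pi_1f+\kappa_2\Pi_2f$.

If $\kappa_2=0$, take $f=h_1/\kappa_1$ and $r=h_2+h_3$. Otherwise take
$$f=\frac{h_1+\Pi_1h_2}{\kappa_1+\kappa_2}+\frac{h_2-\Pi_1h_2}{\kappa_2},\qquad r=h_3,$$
for which $\|f\|_w\le\|h_1\|/\kappa_1+\|h_2\|/\kappa_2$. In both cases $\theta-\hat\theta=K(w\circ f)+r$. Lemma 4.4 and (8) give (3), since $d^{3/2}/n+n^{-2}\le Cr_1$. $\square$

**Proof of Lemma 4.7.** *A surrogate model.* Fix $b$ with $\|b\|\le2\sqrt d$. Then $t=\sigma b^\top Z$ is centered Gaussian with variance $s^2\le4\tau^2d/n=o(1)$. Put
$$q_y(t)=G_y(\alpha)\exp(u_yt+v_yt^2/2),\qquad N(b)=\sum_y\mathbb E\,q_y(t).$$
Taylor's theorem gives $|\sqrt{G_y(\alpha+t)}-\sqrt{q_y(t)}|\le C|t|^3e^{Ct^2}$ for all $t$.

Let the surrogate law of a record have density $q_y(t)/N(b)$ relative to Gaussian measure times counting measure. Its Hellinger distance from the true law is at most $Cs^3$, since normalization at most doubles the distance between root densities. For $n$ records, the total variation distance is therefore at most $\eta_0=C\tau^3d^{3/2}/n$.

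Choose the prior density proportional to
$$e^{-\|b\|^2/2}N(b)^n\,\mathbf 1\{\|b\|\le2\sqrt d\}.$$
The surrogate posterior is then proportional to
$$\exp\{b^\top z-\tfrac12b^\top(I-H)b\}\,\mathbf 1\{\|b\|\le2\sqrt d\}.\tag{9}$$

*Good datasets.* Put $H^\circ=H-\tau^2\bar vI$. Call $D$ good if
$$\|z\|\le C\tau\sqrt d,\qquad\|H^\circ\|\le C\tau^2\sqrt{d/n},\qquad|\operatorname{tr}H^\circ|\le C\sqrt d .$$
Work under the true model, given $b$. Expanding $G$ at $\alpha$ gives $\|\mathbb Ez\|\le C\tau^2\sqrt d$. It also gives $\|\mathbb EH^\circ\|\le C\tau^4d/n$, because the linear term involves only odd Gaussian moments. In particular, $|\operatorname{tr}\mathbb EH^\circ|\le C\sqrt d$.

For unit $x$, the variable $u_Yx^\top Z$ is sub-Gaussian and $v_Y(x^\top Z)^2$ is sub-exponential, with constant norms. Bernstein's inequality and a $1/4$-net of the sphere give the first two conditions except with probability $Ce^{-d}$. Bernstein's inequality for $v_Y\|Z\|^2$ gives the third except with probability $2e^{-cn/d}$. So $D$ is good except with probability $n^{-3}$.

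Define $\Sigma=(I-H)^{-1}$ and $m=\Sigma z$ on good datasets. On all others, set $\Sigma=\Sigma_0$ and $m=0$. This gives (iii).

The bounds on $m$ and $\Sigma$ in (ii) hold for small $\tau_0$. On good datasets,
$$\Gamma=\Sigma_0H^\circ\Sigma=\Sigma_0H^\circ\Sigma_0+\Sigma_0H^\circ\Gamma.\tag{10}$$
The first equality bounds $\|\Gamma\|$. The second gives $|\operatorname{tr}\Gamma|\le C(\sqrt d+\gamma^2)\le C\sqrt d$.

On good datasets, (9) is $N(m,\Sigma)$ conditioned on an event of probability at least $1-e^{-d/8}$. Pass to the surrogate joint law, replace its posterior by $N(m,\Sigma)$, and restore the true marginal of $D$. The total cost is at most $3\eta_0+n^{-3}+e^{-d/8}$, which proves (i). $\square$

**Proof of Lemma 4.8.** We use a small-ball version of the fingerprinting argument (Bun et al., 2014; Cai et al., 2023).

*A general inequality.* Let $Y$ have independent Bernoulli$(p_i)$ coordinates, and let $O$ be an $(\varepsilon,\delta)$-LabelDP output. Let $F(y,o)=a_0(o)+\sum_iy_ia_i(o)$ take values in a Euclidean space, with $\|a_i(o)\|\le\bar a\le r$ for $i\ge1$. Put
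$$S_*=\sup_{o,\ \|x\|\le1}\ \sum_{i\ge1}|\langle a_i(o),x\rangle|.$$
We claim that
$$\mathbb E\Big[\mathbf 1\{\|F(Y,O)\|\le r\}\sum_ip_i(1-p_i)\|a_i(O)\|^2\Big]\le2r\Big(\mathbb E\Big\|\sum_i(Y_i-p_i)a_i(O)\Big\|+(e^\varepsilon-1)S_*+\delta n\bar a\Big).\tag{11}$$

Let $\Pi$ be the projection onto the ball of radius $2r$. Fix $i$ and condition on the other labels. For $k=0,1$, let $M_k$ be the law of $O$ when $Y_i=k$, and let $f_k(o)=\langle a_i(o),\Pi F(y,o)\rangle$ evaluated at $y_i=k$. With $M=p_iM_1+(1-p_i)M_0$,
$$\mathbb E[(Y_i-p_i)f_{Y_i}(O)]=p_i(1-p_i)\big\{M(f_1-f_0)+(1-p_i)(M_1-M_0)f_1+p_i(M_1-M_0)f_0\big\}.$$
Privacy, applied to positive and negative parts, gives
$$|(M_1-M_0)f_k|\le(e^\varepsilon-1)M_k|f_k|+2\delta\|f_k\|_\infty .$$
The last two terms thus contribute at most $(e^\varepsilon-1)\mathbb E|f_{Y_i}(O)|+2\delta r\bar a$ in absolute value.

Projection onto a convex set is monotone, so $f_1-f_0\ge0$. When $\|F(Y,O)\|\le r$, both values of $F$ lie in the ball, and $(f_1-f_0)(O)=\|a_i(O)\|^2$. Sum over $i$ and use $\|\Pi F\|\le2r$ to obtain (11).

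We apply (11) with $O=\tilde D$, conditionally on $b$ and the covariates. With probability $1-o(1)$,
$$d/2\le\|Z_i\|^2\le2d\ \text{ for all }i,\qquad\sum_iZ_iZ_i^\top\preceq9nI .$$
On this event $\sum_i(\sigma b^\top Z_i)^2\le36d$. Hence $p_i(1-p_i)\ge c$ for at least half of the indices.

**Part (i).** Take $F=z+H\tilde m-\tilde m$. On good datasets, $F=\Sigma^{-1}(m-\tilde m)$. Its coefficients are
$$a_i=\sigma\{\Lambda'(\alpha)+\sigma\Lambda''(\alpha)Z_i^\top\tilde m\}Z_i .$$
Either $\Lambda''(\alpha)=0$, or $\sigma|Z_i^\top\tilde m|\le\tau d/\sqrt n\le\tau_0$. For small $\tau_0$, the factor in braces therefore lies between two positive constants. Consequently,
$$\sum_ip_i(1-p_i)\|a_i\|^2\ge c\tau^2d,\qquad S_*\le C\tau\sqrt n,\qquad\bar a\le C\tau\sqrt{d/n}.$$
Second moments give $\mathbb E\|\sum_i(Y_i-p_i)Z_i\|\le C\sqrt{nd}$ and $\mathbb E\|\sum_i(Y_i-p_i)Z_iZ_i^\top\|_F\le Cd\sqrt n$. Since $\|\tilde m\|\le\sqrt d$, the expectation on the right of (11) is at most $C\tau\sqrt d$.

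Choose $r=2\rho\tau\sqrt{d\lambda_1}$, which exceeds $\bar a$ for large $n$. Using $\delta\le n^{-1/2}$, we obtain
$$\mathbb P(\|F\|\le r)\le C\rho\sqrt{\lambda_1}\,\big(1+\varepsilon\sqrt{n/d}\big)+o(1)\le C\rho+o(1).$$
This proves (i), because $\|\Sigma^{-1}\|\le2$.

**Part (ii).** Let $F$ be the traceless part of $H-I+\tilde\Sigma^{-1}$. On good datasets, $\|F\|_F\le2\|\Sigma-\tilde\Sigma\|_F$. Now
$$a_i=\sigma^2\Lambda''(\alpha)\big(Z_iZ_i^\top-\|Z_i\|^2I/d\big),$$
so that
$$\sum_ip_i(1-p_i)\|a_i\|_F^2\ge c\gamma^2,\qquad\mathbb E\Big\|\sum_i(Y_i-p_i)a_i\Big\|_F\le C\gamma,\qquad\bar a\le C\gamma/\sqrt n .$$
A traceless symmetric matrix $x$ with $\|x\|_F\le1$ has $\mathbb E|Z^\top xZ|\le\sqrt2$. Symmetrization and the contraction inequality, with independent random signs $\epsilon_i$, then give
$$\mathbb ES_*\le C\sigma^2n+C\,\mathbb E\Big\|\sum_i\epsilon_ia_i\Big\|_F\le C\gamma(\sqrt n/d+1).$$
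Choose $r=2\rho\gamma\sqrt{\lambda_2}$, which exceeds $\bar a$ for large $n$. Averaging (11) over the covariates yields
$$\mathbb P(\|F\|_F\le r)\le C\rho\sqrt{\lambda_2}\,(1+\varepsilon\sqrt n/d)+o(1)\le C\rho+o(1).\qquad\square$$

**Proof of Theorem 4.9.** The deficiency is nondecreasing in $d$: one can append independent Gaussian covariates, run a mechanism, and delete them. We may therefore assume $d\le n^{2/3}$ for a logistic link and $d\le\sqrt n$ for a curved link. At these endpoints the asserted bound is already a positive constant.

Fix a mechanism with worst-case error $\Delta_{\mathcal A}$. Draw $D$ from its marginal law in Lemma 4.7 and put $\tilde D=\mathcal A(D)$. Given both, draw $b\sim N(m,\Sigma)$. By Lemma 4.7(i),
$$\omega:=\mathrm{TV}\big((b,D),(b,\tilde D)\big)\le\Delta_{\mathcal A}+2\eta_*.\tag{12}$$
Write $\zeta=m-\tilde m$. Primes will denote the statistics of a generic dataset $D'$.

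**Step 1: the posterior mean must be preserved.** Given $(D,\tilde D)$, diagonalize $\Sigma$ and use the Poisson mixture representation of noncentral chi-square laws. This gives
$$\|b-\tilde m\|^2\overset{\rm law}=\|b-m\|^2+W.$$
Here $W$ is independent of $b$, and $W\ge\frac45\chi^2_{2N}$ with $N\sim\mathrm{Poisson}(\zeta^\top\Sigma^{-1}\zeta/2)$.

Since $\mathbb P(\chi^2_{2k}\ge k)\ge1/2$,
$$\mathbb E\min\{\sqrt d,W\}\ge c\,\mathbb E\min\{\sqrt d,N\}\ge c\min\{\sqrt d,\|\zeta\|^2\}.$$
The last step uses $\mathbb P(N\ge1)\ge\mathbb EN/2$ if $\mathbb EN\le1$, and the Paley–Zygmund inequality otherwise.

With $\Phi$ the normal distribution function, consider the bounded statistic
$$\Phi\big((\|b-m'\|^2-\operatorname{tr}\Sigma_0)/\sqrt d\big).$$
At $D'=D$, its argument lies in a fixed compact interval with conditional probability at least $1/2$, by Lemma 4.7(ii) and Chebyshev's inequality. Replacing $D$ by $\tilde D$ therefore raises its conditional mean by at least $c\min\{1,\|\zeta\|^2/\sqrt d\}$. Hence
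$$\mathbb E\min\{1,\|\zeta\|^2/\sqrt d\}\le C\omega.\tag{13}$$

Lemma 4.8(i), with a small constant $\rho$, now gives $\omega\ge c\tau^2\min\{1,r_1\}$. On the other hand, $\eta_*\le C\tau^3\min\{1,r_1\}+n^{-2}$. Fix $\tau$ as a sufficiently small constant. Then $\eta_*\le\omega/4$, and (12) gives $\Delta_{\mathcal A}\ge\omega/2$. This proves the first assertion.

**Step 2: the posterior covariance must be preserved.** Let the link be curved, so that $\gamma\le1$. Define
$$Q(b,D')=\gamma^{-1}\big\{(b-m')^\top\Gamma'(b-m')-\operatorname{tr}(\Gamma'\Sigma_0)-\tfrac12\|\Gamma'\|_F^2\big\}.$$
Direct calculation and Lemma 4.7(ii) give
$$\mathbb E[Q(b,D)-Q(b,\tilde D)\mid D,\tilde D]=\frac{\|\Sigma-\tilde\Sigma\|_F^2}{2\gamma}-\frac{\zeta^\top\tilde\Gamma\zeta}\gamma\ge\frac{\|\Sigma-\tilde\Sigma\|_F^2}{2\gamma}-\frac{C\|\zeta\|^2}{\sqrt d}.$$

Let $E=\{\|\zeta\|^2\le\sqrt d\}$. By (13), $\mathbb P(E^c)\le C\omega$. On $E$, both values of $Q$ are, conditionally, Gaussian polynomials of degree two with bounded second moments. They thus have uniformly exponential tails, and clipping them to $[-M,M]$ changes their conditional means by at most $Ce^{-cM}$.

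The unconditional means of the clipped statistics differ by at most $2M\omega$. Also, $\|\Sigma-\tilde\Sigma\|_F^2/\gamma\le C$ always. Together with (13), these facts give, for $M\ge1$,
$$\gamma^{-1}\,\mathbb E\|\Sigma-\tilde\Sigma\|_F^2\le CM\omega+Ce^{-cM}.$$
By Lemma 4.8(ii), the left side is at least $c\gamma\lambda_2=c\tau^2r_2$. Taking $M=C\{1+\log(1/\omega)\}$ yields
$$r_2\le C\omega\{1+\log(1/\omega)\}.$$
In particular $\omega\ge cr_2^2$. Substituting this in the logarithm gives $\omega\ge cr_2/\{1+\log(1/r_2)\}$. Since $\Delta_{\mathcal A}\ge\omega/2$, the second assertion follows. $\square$

**Proof of Theorem 4.10.** The statements about $\Delta\to0$, including necessity in (ii), follow from Theorems 4.6 and 4.9. For the statements about $\Delta\to1$, we use (12) and monotonicity in $d$.

Fix a large $M$, and then a constant $K$ that is large in terms of $M$. Define an event for the pair $(b,D')$ by
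$$E_1=\{\|b-m'\|^2\le\operatorname{tr}\Sigma_0+M\sqrt d\}.$$
By Chebyshev's inequality, $(b,D)\in E_1$ with probability at least $1-C/M$. Given $(D,\tilde D)$, the variable $\|b-\tilde m\|^2$ has mean $\operatorname{tr}\Sigma+\|\zeta\|^2$ and variance at most $C(d+\|\zeta\|^2)$. Hence
$$\mathbb P\{(b,\tilde D)\in E_1\mid D,\tilde D\}\le C/M\qquad\text{when }\|\zeta\|^2\ge3M\sqrt d.\tag{14}$$

**Case 1: logistic link.** Take $d=\lfloor(Kn)^{2/3}\rfloor$ and $\tau=K^{-2/5}$. Then
$$\eta_*\le CK^{-1/5}+o(1),\qquad\tau^2d\lambda_1\sim K^{1/5}\sqrt d/\varepsilon^2 .$$
By Lemma 4.8(i) with $\rho=1/M$, the condition in (14) holds with probability at least $1-C/M-o(1)$. Thus $\liminf\Delta\ge1-C/M-CK^{-1/5}$. Let $K\to\infty$ and then $M\to\infty$.

**Case 2: curved link.** Take $d=\lfloor K\sqrt n\rfloor$ and $\tau=\tau_0$. Then $\eta_*\to0$, $\lambda_2=1$ and $\gamma\to\tau_0^2K$.

We first check that $\|\Gamma\|_F^2/\gamma^2$ converges in probability to a constant $\kappa$. Given the parameter that generated $D$, center the matrices $v_{Y_i}Z_iZ_i^\top$ to obtain $\Xi_i$. Uniformly over that parameter,
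$$\frac{\mathbb E\|\Xi_1\|_F^2}{d^2}\to\sum_yG_y(\alpha)v_y^2,\qquad\mathbb E\|\Xi_1\|_F^4\le Cd^4,\qquad\mathbb E\langle\Xi_1,\Xi_2\rangle^2\le C\,\mathbb E(Z_1^\top Z_2)^4\le Cd^2 .$$
Expanding the square shows that $\|\sum_i\Xi_i\|_F^2/(nd^2)$ converges in probability to the first limit. Since $\|\mathbb EH^\circ\|_F=o(1)$, the claim follows from (10).

Now define
$$E_2=\{(b-m')^\top\Gamma'(b-m')-\operatorname{tr}(\Gamma'\Sigma')\ge-M\gamma\},\qquad E_3=\Big\{\|\Gamma'\|_F^2\ge\Big(\kappa-\frac1{4M^2}\Big)\gamma^2\Big\}.$$
For $D'=D$, the statistic in $E_2$ has conditional mean zero and variance at most $C\gamma^2$. So $(b,D)\in E_1\cap E_2\cap E_3$ with probability at least $1-C/M-o(1)$.

By Lemma 4.8(ii), except with probability $C/M+o(1)$,
$$\|\Gamma-\tilde\Gamma\|_F^2\ge\frac{\gamma^2}{M^2},\qquad\|\Gamma\|_F^2\le\Big(\kappa+\frac1{4M^2}\Big)\gamma^2 .$$
Suppose also that $\tilde D$ satisfies $E_3$ and that $\|\zeta\|^2<3M\sqrt d$. For $D'=\tilde D$, the statistic in $E_2$ then has conditional mean
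$$\tfrac12\big(\|\Gamma\|_F^2-\|\tilde\Gamma\|_F^2-\|\Gamma-\tilde\Gamma\|_F^2\big)+\zeta^\top\tilde\Gamma\zeta\le-\frac{\gamma^2}{4M^2}+CM\gamma\le-2M\gamma,$$
by the choice of $K$. Its conditional variance is at most $C\gamma^2$ for large $n$. So $E_2$ has conditional probability at most $C/M^2$.

Combining this with (14), we find that $(b,\tilde D)\in E_1\cap E_2\cap E_3$ with probability at most $C/M+o(1)$. Therefore $\liminf\Delta\ge1-C/M$. Let $M\to\infty$. $\square$

**Proof of Proposition 4.12.** We use the classical one-step correction. For each half $I$, compute the pilot $\hat\beta$ from the original labels of the other half. Use a rescaled private sum to release $|I|^{-1}\sum_{i\in I}s_{\hat\beta}(X_i,Y_i)$, which is affine in the labels. Multiply the result by $\mathbb I(\hat\beta)^{-1}$ and add $\hat\beta$. Let $\check\beta$ be the average of the two estimates, weighted by the sizes of the halves. Each label enters two private sums, so $\check\beta$ is $\varepsilon$-LabelDP.

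By (7), $\|e\|=O_P(\sqrt{d/n})=o_P(1)$. On the parameter ball, $\mathbb I$ is Lipschitz in operator norm and has eigenvalues in $[c,C]$. Conditionally on the pilot, Taylor expansion and Gaussian moments give
$$\|\mathbb Es_{\hat\beta}-\mathbb I(\hat\beta)e\|\le C\|e\|^2,\qquad\mathbb E\|\mathbb I(\hat\beta)^{-1}s_{\hat\beta}-\mathbb I(\beta)^{-1}s_\beta\|^2\le Cd\|e\|^2 .$$
The privacy noise has norm $O_P\{d(\log n)^C/(n\varepsilon)\}$. The remainder in the asserted expansion is therefore
$$O_P\Big(\|e\|^2+\|e\|\sqrt{d/n}+\frac{d(\log n)^C}{n\varepsilon}\Big)=o_P\big(\sqrt{d/n}\big).\qquad\square$$
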